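# Exact updating of the robust scale estimator $S_n$ in sublinear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The scale estimator $S_n$ is a median of $n$ inner medians, all of which may change when one observation is added or removed. We show that it can nevertheless be updated exactly in sublinear time. For arbitrary insertions and deletions in a sample of at most $N$ integers of $b\ge\log_2N$ bits, a randomized algorithm that never errs takes $O(b^3N^{1-\varepsilon})$ time per update with high probability. Here $\varepsilon=10^{-8}$, so the bound is a theoretical one. For i.i.d. observations from any distribution on these integers, a simple deterministic algorithm takes $O(b^2\sqrt n\log^2n)$ time with high probability.

## 1. INTRODUCTION

Robust filtering of a time series requires a scale estimate in every window, and tests for a change in scale require one for every initial segment (Gerstenberger, Vogel and Wendler 2020). The estimators $S_n$ and $Q_n$ of Rousseeuw and Croux (1993) are natural candidates, since they are location-free and have a 50% breakdown point. Croux and Rousseeuw (1992) showed how to compute each in $O(n\log n)$ time. How much of that work must be repeated when one observation changes?

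Online algorithms for both estimators were studied by Nunkesser (2009). For $Q_n$, Cafaro et al. (2019) obtained linear worst-case time per update; see also Nunkesser (2026). For $S_n$, linear time is achieved by keeping the sample sorted, and we know of no better worst-case bound. The difficulty lies in the nesting. Comparing $Q_n$ with a trial value means counting pairs, and the contribution of a new observation can simply be added. For $S_n$ one must count the points that have many neighbors, and this count is not additive.

We show that the worst-case update time of $S_n$ has an exponent below 1. The algorithm is built in Sections 2 to 4, and Section 5 treats random samples.

One ingredient is a data structure that Alman and Vassilevska Williams (2026) introduced together with their subquadratic 3SUM algorithm. It handles interactions between two parts of the data. In $S_n$ three parts interact: a point and the two ends of its neighborhood. We will see that updating $S_n$ therefore contains a close relative of the four-term progression problem, which Dudek et al. (2026) hypothesized to need quadratic time. We reduce these interactions to products of three arrays, and speed those up by the aggregation idea of Pan (1984). We also borrow the subtraction trick of Fredman (1976) and the bucketing method of Matoušek (1991), which were combined by Chan, Vassilevska Williams and Xu (2023). The hashing step is in the style of Pătraşcu (2010), and the gradual rebuilding follows Overmars (1983).

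## 2. UPDATING THE ESTIMATOR $S_n$

**Definitions and main result:** For a sample $x_1,\dots,x_n$ put $h=[n/2]+1$, and let $r_i$ be the $h$-th smallest of $|x_i-x_1|,\dots,|x_i-x_n|$. Up to a known factor, $S_n$ is the $[(n+1)/2]$-th smallest of the $r_i$.

The observations are integers in $[0,2^b)$, and ties are allowed. After an affine transformation this covers any fixed number format. The sample starts empty and never has more than $N$ elements. We take $b\ge\log_2N$ and count operations on words of $O(b)$ bits. "With high probability" means with probability at least $1-N^{-c}$, for any constant $c$ fixed in advance. In later statements the relevant size parameter replaces $N$. The symbol $\tilde O$ hides powers of its logarithm.

**Theorem 1.** *There is a randomized algorithm that supports arbitrary insertions and deletions in such a sample, and reports any requested order statistic of $r_1,\dots,r_n$, in particular $S_n$. Its answers are always exact. With high probability an operation takes $O(b^3N^{1-\varepsilon})$ time, where $\varepsilon=10^{-8}$. The storage is $O(bN^{4/3})$ words.*

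The time bound is not amortized, and the updates may depend on earlier answers.

Write
$$H(a,t)=\#\{j:|x_j-a|\le t\},\qquad \Gamma(t)=\#\{i:H(x_i,t)\ge h\}.\tag{1}$$
Then $\Gamma(t)=\#\{i:r_i\le t\}$. Any order statistic of the $r_i$ is thus found by bisection, using $b$ evaluations of $\Gamma$ at integers $t\in[0,2^b)$.

**A linear algorithm:** In a sorted sample the $h$ nearest neighbors of $x_i$ can be taken consecutive, and their window moves to the right with $i$. One sweep therefore yields all the $r_i$. The next proposition shows what any faster method has to accomplish.

**Proposition 1.** *Let $A_0\subseteq\{0,\dots,\nu-1\}$ be nonempty, and let $B_0,C_0$ be sets of integers. The values of $S_n$ along a suitable sequence of $O(\nu)$ insertions reveal, for every $0\le d<\nu$, whether some $a\in A_0$ has $a+d\in B_0$ and $a-d\in C_0$.*

*Proof.* Put $L=1000\nu$. Up to translation, the sample at stage $d$ consists of:

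- the points $4a$ for $a\in A_0$;
- a right cluster $L+4j+2\cdot1[j\notin B_0]$ for $0\le j<2\nu$;
- a left cluster $-L+4j-2\cdot1[j\notin C_0]$ for $|j|<\nu$;
- the values $-0.7L,\ 0.5L,\ 1.3L,\ 1.8L,\ 10L$, with multiplicities $\nu,\ 4\nu,\ |A_0|+2d,\ 1,\ 3\nu+2d+1$.

Four insertions lead to the next stage. We have $h=|A_0|+6\nu+2d+1$ and $n=2h-1$. Take $t=L+4d+1$. Counting gives
$$H(4a,t)=h-2+1[a+d\in B_0]+1[a-d\in C_0].$$
Among the other observations, exactly the $h-1$ points in $[0.5L,1.3L]$ have $H\ge h$. Hence the median of the $r_i$ is at most $t$ precisely when the required $a$ exists. ∎

**An efficient algorithm:** We reduce Theorem 1 to a problem about three short arrays. For arrays $B$ and $C$ put
$$F_B(z)=\#\{y\in B:y\le z\},\qquad F_C(z)=\#\{y\in C:y\ge z\}.$$
All counts respect multiplicities. From now on $\delta=1/(2\cdot10^6)$.

**Proposition 2.** *Let $A,B,C$ be sorted arrays of $O(m)$ integers in $[0,2^b)$, where $\log_2m\le b\le m^3$. After $\tilde O(b\,m^{2-\delta/8})$ preprocessing time, the number*
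$$\#\{a\in A:F_B(a+t)+F_C(a-t)\ge\eta\}\tag{2}$$
*can be computed in $\tilde O(b^2m^{1-\delta/8})$ time for any integers $\eta$ and $t\in[0,2^b)$. The answers are always exact. With high probability the time bounds hold for all queries simultaneously.*

The proof is in Section 3.

*Proof of Theorem 1.* We may assume $b\le N$, since otherwise the linear algorithm suffices. We keep the sample in a balanced search tree with subtree sizes, so that one value of $H$ costs $O(\log N)$ time.

Divide the updates into phases of length $m=\lceil N^{1/3}\rceil$. During each phase we prepare tables for the sample as it stood at the start of that phase, and we use them in the next phase. The first phase uses the empty sample. Thus the tables in use describe a *frozen sample* $y_1\le\dots\le y_{n_0}$, after which at most $2m$ updates have occurred.

Let $H_0$ and $h_0$ be the analogs of $H$ and $h$ for the frozen sample. For fixed $t$,
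$$H(a,t)\ge h\iff H_0(a,t)\ge h'(a),\qquad h'(a)=h-H(a,t)+H_0(a,t).\tag{3}$$
The step function $h'$ has at most $4m$ jumps, which are read off from the recent updates. Also $|h'(a)-h_0|\le3m$.

We next show that the test (3) involves only two short stretches of the frozen sample. Put
$$\rho=\#\{j:y_j\le a+t\},\qquad\lambda=\#\{j:y_j<a-t\},$$
$$k=k(a)=\#\{j\le n_0-h_0:y_j+y_{j+h_0}\le2a\}.$$
Then
$$H_0(a,t)-h_0=(\rho-k-h_0)+(k-\lambda).\tag{4}$$
The two terms on the right never have opposite signs. Indeed, $\rho>k+h_0$ and $\lambda>k$ would give $y_{k+1}+y_{k+1+h_0}<2a$. Likewise $\rho<k+h_0$ and $\lambda<k$ would give $y_k+y_{k+h_0}>2a$. Both contradict the definition of $k$. Consequently, truncating each term of (4) to an interval containing $[-3m-1,3m+1]$ does not affect the test (3).

The function $k$ is nondecreasing and does not depend on $t$. Group the indices $i$ according to the value of $[(i+k(y_i))/m]$. This gives $O(N/m)$ runs of at most $m$ consecutive observations. On each run, $k$ lies in $[k_0,k_0+m-1]$ for some $k_0$. Let $A$ be the run and, omitting indices outside $1,\dots,n_0$, put
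$$B=(y_j:-4m<j-k_0-h_0\le4m),\qquad C=(y_j:-4m<j-k_0\le4m).$$
Truncating $\rho$ at $k_0+h_0\pm4m$ gives a constant plus $F_B(a+t)$. Truncating $\lambda$ at $k_0\pm4m$ gives a constant minus $F_C(a-t)$. Both constants depend only on the run. So if $h'$ is constant on the run, the number of its points satisfying (3) is a query of the form (2).

We preprocess every run by Proposition 2. To evaluate $\Gamma(t)$, we make one query for each run on which $h'$ is constant. At most $4m$ runs contain a jump, and we test their points one by one. Finally we add the contributions of the recently inserted points and subtract those of the deleted ones. The total time is
$$\tilde O(b^2Nm^{-\delta/8}+m^2).$$

A new frozen sample is obtained from the previous one by merging. Preparing it and its tables takes $\tilde O(bNm^{1-\delta/8})$ time and storage, and we spread this work evenly over $m$ updates. In the unlikely event that it is unfinished, it is completed at the end of the phase. The random choices are made after the sample is frozen, and Proposition 2 covers all queries, so later updates may be chosen adaptively. Since $\delta/24>10^{-8}$, the stated bounds follow. ∎

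## 3. COUNTING IN THREE SORTED ARRAYS

The points of $A$, $B$ and $C$ may be spaced very irregularly. We will reduce (2) to the following problem, in which the entries to be compared are lined up by an integer shift.

**Proposition 3.** *For $e=1,\dots,5$ let $\phi_e,\psi_e$ be sequences of word-size integers with period $p$, and let $\alpha_e\ne\beta_e$ belong to $\{-1,0,1\}$. After $\tilde O(p^{2-\delta})$ preprocessing time one can count, for any integers $d,\theta_1,\dots,\theta_5$, the $c\in\{0,\dots,p-1\}$ with*
$$\phi_e(c+\alpha_ed)+\psi_e(c+\beta_ed)\le\theta_e\qquad(e=1,\dots,5)\tag{5}$$
*in $\tilde O(p^{1-\delta})$ time. The answers are always exact. With high probability the time bounds hold for all queries simultaneously.*

*Proof of Proposition 2.* Put $s=\lceil m^{\delta/8}\rceil$, and let $Z$ be the union of $A$, $B$ and $C$ with multiplicities.

**Cells:** The *cell* of level $\sigma$ and key $c$ consists of the integers in $[c2^\sigma,(c+1)2^\sigma)$. Start with the three cells of level $b$ that cover $[-2^b,2^{b+1})$. Keep halving every cell of positive level that holds more than $s$ points of $Z$. At each level $O(m/s)$ cells are halved, so we end with $O(bm/s)$ *leaves*.

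Call a cell *occupied* if it has positive level, is contained in a leaf, and holds a point of $Z$. It then holds at most $s$ points. There are $O(m)$ occupied cells per level.

Draw a random prime $p\in[ms^2,2ms^2]$. An occupied cell is *usable* if no other occupied cell of its level has the same key modulo $p$. There are $\Omega(p/\log p)$ primes to draw from, and $O(b/\log p)$ of them divide the difference of two distinct keys. So two keys collide with probability $O(b/p)$, and the expected number of occupied cells that are not usable is $O(b^2m/s^2)$. We redraw $p$ until their number is at most twice this bound. With high probability $O(\log m)$ draws suffice.

**Pieces:** Fix a query. For an integer $a\in[0,2^b)$, let $\sigma$ be the lowest level among the leaves containing $a-t$, $a$ and $a+t$. Let $I^-,I^0,I^+$ be the cells of level $\sigma$ containing these three numbers. Each of these cells lies in a leaf, and at least one is a leaf. Conversely, these two properties determine $\sigma$.

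The integers $a$ with the same triple $(I^-,I^0,I^+)$ form an interval, which we call a *piece*. Given one cell of a triple and its place there, each of the others has at most two possibilities. Hence every cell occurs in $O(1)$ pieces. There are thus $O(bm/s)$ pieces, and we generate them from left to right in $\tilde O(1)$ time each.

A piece is *regular* if its three cells are usable. The other pieces are handled directly:

- If $\sigma=0$, the piece is a single integer. We test it and count it with its multiplicity in $A$.
- If $I^0$ holds no point of $Z$, the piece contributes nothing.
- If $I^-$ or $I^+$ holds no point of $Z$, then one term of $F_B(a+t)+F_C(a-t)$ is constant on the piece. The sum is then monotone, so a binary search in $A$ suffices.
- Otherwise one of the cells is occupied but not usable. There are $O(b^2m/s^2)$ such pieces. Each has at most $s$ points of $A$, which we test individually.

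Together this takes $\tilde O(b^2m/s)$ time.

**Regular pieces:** In each usable cell we number the points of $A$. We also number the *steps* of $F_B$, meaning the maximal subintervals of the cell on which it is constant, and likewise the steps of $F_C$. Each list has at most $s+1$ members.

At level $\sigma$ put $d=[t/2^\sigma]$. If $I^0$ has key $c$, then $I^+$ has key $c+d+e^+$ and $I^-$ has key $c-d-e^-$, where $e^\pm\in\{0,1\}$. Define the *type* of a point $a\in A$ in a regular piece to consist of:

- the numbers $\sigma,e^+,e^-$;
- the nonempty subset of its three cells that are leaves;
- the number of $a$ in $I^0$, of the $F_B$-step containing $a+t$, and of the $F_C$-step containing $a-t$.

There are $O(bs^3)$ possible types.

For each type we prepare three sequences of period $p$. Their entries at position $c$ come from the usable cells of level $\sigma$ with keys congruent to $c$, $c+e^+$ and $c-e^-$, respectively. The first entry is the point $a$ with the prescribed number. The second is the prescribed step $[l^+,r^+]$ of $F_B$, with its value $f^+$. The third is the prescribed step $[l^-,r^-]$ of $F_C$, with its value $f^-$. An entry is void if the cell or the item does not exist, or if the cell's status as a leaf is not the prescribed one. These sequences do not depend on the query.

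We count the positions $c$ such that the entries at $c$, $c+d$ and $c-d$, respectively, satisfy
$$l^+-a\le t,\quad a-r^+\le-t,\quad l^--a\le-t,\quad a-r^-\le t,\quad-f^+-f^-\le-\eta.$$
A void entry contributes $2^{b+3}$ to every left side in which it occurs, so one of the first four tests then fails. This is a count of the form (5).

The first four tests check that $a+t$ and $a-t$ really lie in the two steps, so the hashing creates no false matches. Every point of a regular piece that belongs to (2) is counted exactly once, under its own type, and nothing else is counted.

Since $p=\Theta(ms^2)$ and $p^\delta=\Omega(s^8)$, the preprocessing for all types takes $\tilde O(bs^3p^{2-\delta})=\tilde O(bm^2/s)$ time. The queries take $\tilde O(bs^3p^{1-\delta})=\tilde O(bm/s^3)$ time. ∎

**Two tools:** For Proposition 3 we use the following part of Theorem 3 of Alman and Vassilevska Williams (2026):

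> Let $X$ and $Y$ be integer matrices of sizes $\nu\times D$ and $D\times\nu$, with $\nu\ge D^{18}$ and entries bounded in absolute value by $\nu^{O(1)}$. After deterministic preprocessing in $O(\nu^2/D^{0.063})$ time, any entry of $XY$ can be computed in $O(D^{0.437})$ time.

We also need a result on three vectors, which is proved in Section 4.

**Proposition 4.** *Let $U_x,V_y,W_z\in\{0,1\}^D$ for $0\le x,y<\nu$ and $0\le z<2\nu$, where $\nu\ge D^2$. All $\nu^2$ sums $\sum_\ell U_x(\ell)V_y(\ell)W_{x+y}(\ell)$ can be computed deterministically in $O(\nu^2D^{0.999})$ time.*

*Proof of Proposition 3.* We may assume $0\le d<p$. Put
$$u=[p^\delta],\qquad g=u^{500000}\le p^{1/4},\qquad\nu=\lceil p/g\rceil.$$
Write $c=gI+\ell$ and $d=gJ+d_0$, with $0\le\ell,d_0<g$. The values $c$ with the same $I$ form a *block*, in which $\ell$ is the *position*. An incomplete last block is tested directly at query time.

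Replace $\phi_e(c)$ by $g\phi_e(c)+(c\bmod g)$, replace $\psi_e$ by $g\psi_e$, and replace $\theta_e$ by $g\theta_e+g-1$. This preserves (5), and makes the left sides of each test distinct within a block. Periodicity will not be needed again.

We build tables separately for each of the $g$ values of $d_0$. With $d_0$ fixed, the left side of test $e$ has the form
$$v_e(\ell)=\phi_e[I+\alpha_eJ,\ell]+\psi_e[I+\beta_eJ,\ell],$$
where $\phi_e[x,\ell]=\phi_e(gx+\alpha_ed_0+\ell)$, and similarly for $\psi_e$. It involves two of the three *rows* $I-J$, $I$ and $I+J$. Each row takes $O(\nu)$ values, and any two rows determine $(I,J)$.

**Pivots:** Draw $u^{16}$ positions independently and uniformly, and call them *pivots*. For given $e,I,d$, order the positions by $v_e$. A fixed set of $z$ positions contains no pivot with probability at most $\exp(-zu^{16}/g)$. By a union bound, with high probability every stretch without pivots, in every one of these orders, has length $O(gu^{-16}\log p)$.

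**Comparing with a pivot:** For a pivot $\pi$, and with $x,y$ the two rows of test $e$,
$$v_e(\ell)\le v_e(\pi)\iff\phi_e[x,\ell]-\phi_e[x,\pi]\le\psi_e[y,\pi]-\psi_e[y,\ell].\tag{6}$$
For fixed $e,\ell,\pi$, sort the $O(\nu)$ left and right sides of the last inequality together, placing left sides first in ties. Cut the list into $K$ buckets of size $O(\nu/K)$. Unless the two sides fall in the same bucket, the indicator of (6) equals
$$\sum_{\kappa=1}^K1[\text{bucket of the left side}=\kappa]\;1[\text{bucket of the right side}>\kappa].\tag{7}$$
In (7), each factor depends on only one row. The *exceptional* pairs $(I,J)$, for which the two sides share a bucket, number $O(\nu^2/K)$ and can be listed in that time.

**The first table:** For all $I,J$ and all pivots $\pi_1,\dots,\pi_5$ we compute
$$\#\{\ell:v_e(\ell)\le v_e(\pi_e)\text{ for }e=1,\dots,5\}.\tag{8}$$
Take $K=u^{81}$, multiply the five expressions (7), and sum over $\ell$. We obtain $D=gu^{405}$ terms, each a product of three 0–1 functions, one of each row. Since $(I-J)+(I+J)=2I$ and $D^2\le\nu$, Proposition 4 applies after relabeling the rows. It takes $O(\nu^2gu^{-95})$ time, because $g^{0.999}=gu^{-500}$.

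We then correct the contribution of each triple $(I,J,\ell)$ that is exceptional for some test. This takes $\tilde O(\nu^2gu^{-81})$ time, which also covers forming the vectors. There are $gu^{80}$ choices of $d_0$ and the pivots, so the total is $\tilde O(p^2/u)$.

**The second table:** Divide the positions into *chunks* of length $u^{15}$. For each test, pivot and chunk we want access to
$$\#\{\ell\text{ in the chunk}:v_e(\ell)\le v_e(\pi)\}.\tag{9}$$
There are too many of these numbers to store them all. However, summing (7) over the chunk, now with $K=u^{17}$, gives a matrix product of inner dimension $u^{32}$. The quoted theorem preprocesses it in $O(\nu^2/u^2)$ time and returns an entry in $O(u^{14})$ time. The $O(\nu^2/u^2)$ corrections for exceptional pairs are accumulated in a search tree. There are $O(g^2u)$ choices of $d_0$, test, pivot and chunk, so the total is again $\tilde O(p^2/u)$.

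**Answering a query:** Consider one block. For each test, evaluate $v_e$ at all pivots. Let $\pi_e$ be the pivot with the largest value not exceeding $\theta_e$, and $\pi_e'$ the one with the smallest value above $\theta_e$. A missing pivot is given the value $-\infty$ or $+\infty$. The set
$$G_e=\{\ell:v_e(\pi_e)<v_e(\ell)\le v_e(\pi_e')\}$$
has $\tilde O(g/u^{16})$ elements.

By subtracting two counts (9) for each chunk, we find the chunks that meet $G_e$. This takes $\tilde O(gu^{-15}u^{14})$ time. Scanning those chunks yields $G_e$ in $\tilde O(gu^{-16}u^{15})$ time.

Outside $G_1\cup\dots\cup G_5$, the tests (5) agree with those in (8). So we look up (8), which is zero if some $\pi_e$ is missing, and correct it on this union. A block costs $\tilde O(g/u)$ time, and the whole query $\tilde O(p/u)$. ∎

## 4. PRODUCTS OF THREE ARRAYS

We will evaluate many products of the form
$$P(i,j,k)=\sum_\ell U(j,k,\ell)\,V(i,k,\ell)\,W(i,j,\ell),\tag{10}$$
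with all indices ranging over $M$ values, in $O(M^{3.999})$ time each.

Such a bound runs counter to the hyperclique hypothesis of Lincoln, Vassilevska Williams and Williams (2018). Products of several arrays are also the subject of a recent preprint (*Rectangular k-Wise Matrix Multiplication*, 2026). We claim no priority for this step, but we prove it in full from two classical facts:

- Two $z\times z$ matrices can be multiplied with $O(z^{2.81})$ ring operations (Strassen 1969).
- A straight-line program of $T$ ring operations for a polynomial yields, by one backward pass, a program of length $O(T)$ for all its first partial derivatives (Baur and Strassen 1983).

*Proof of Proposition 4.* Put $q=2^{400}$, and let $M=q^L$ be the least power of $q$ with $L\ge1$ and $M\ge D$. Vectors and coordinates outside the given ranges are taken to be zero.

**Reduction to (10):** Write $x=Mx'+j$ and $y=My'+i$, with $0\le i,j<M$. Fix $z'=x'+y'$, and let $x'=x_0+k$ run over $M$ consecutive values. Then $x$ does not depend on $i$, and $y$ does not depend on $j$. Moreover $x+y=Mz'+i+j$ does not depend on $k$. So these $M^3$ sums form one product (10).

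Since $\nu=\Omega(M^2)$, all required sums are covered by $O(\nu^2/M^3)$ products. Since $2^L\le M$, these fit in $O(\nu^2M^{-3}2^{-L})$ batches of $2^L$ products. We will handle one batch with $O(M^4(4/3)^L)$ operations. The total is then
$$O(\nu^2M(2/3)^L)=O(\nu^2M^{0.9986}).$$
This leaves room for the logarithmic overhead of generating the program. All arithmetic can be done modulo $D+1$.

**Aggregating a batch:** Multiply (10) by a fourth array of indeterminates, indexed by $(i,j,k)$, and sum over all indices. Let $\Phi$ be the sum of these polynomials over the batch, with separate indeterminates for each product. The wanted numbers are partial derivatives of $\Phi$, so it suffices to give a program for $\Phi$.

Label the products by $\xi\in\{0,1\}^L$. Write the four summation indices in base $q$, as the rows $0,1,2,3$ of a $4\times L$ digit matrix $Y$. Row numbers are taken modulo 4. Each summand has four factors, and factor $s$ ignores row $s$.

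In product $\xi$, change the summation variable by shifting column $\lambda$ of $Y$ cyclically whenever $\xi_\lambda=1$. This gives
$$\Phi=\sum_\xi\sum_Y\prod_{s=0}^3f_s^\xi(Y),\tag{11}$$
where in column $\lambda$ the function $f_s^\xi$ ignores the digit in row $s+\xi_\lambda$.

Now let each factor have its own label $\xi^{(s)}$. With $\mathcal M$ the set of the 14 nonconstant vectors in $\{0,1\}^4$, the indicator that the four labels agree is
$$\prod_{\lambda=1}^L\Big(1-\sum_{\mu\in\mathcal M}1\big[(\xi^{(0)}_\lambda,\dots,\xi^{(3)}_\lambda)=\mu\big]\Big).$$
Insert this in (11) and expand, writing $*$ when the term 1 is chosen. We obtain
$$\Phi=\sum_{\tau\in(\mathcal M\cup\{*\})^L}(-1)^{r(\tau)}\sum_Y\prod_{s=0}^3g_s^\tau(Y).\tag{12}$$
Here $r(\tau)$ is the number of letters of $\tau$ other than $*$. The function $g_s^\tau$ is the sum of those $f_s^\xi$ for which $\xi_\lambda=(\tau_\lambda)_s$ whenever $\tau_\lambda\ne*$.

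Each $g_s^\tau$ ignores $r(\tau)$ digits, so it is a table of size $M^4q^{-r(\tau)}$. If $\tau$ has no star, it is an input array. Otherwise it is the sum of two such tables with one star fewer. All tables are therefore obtained with $O(M^4(1+14/q)^L)$ additions.

**Evaluating a term of (12):** The term with $r(\tau)=0$ costs $O(M^4)$ operations. In any other term, some letter $\mu\in\mathcal M$ occurs in $j\ge r(\tau)/14$ columns. Fix the digits in all the other columns. What remains is a sum over four indices, each with $z=q^j$ values, in which factor $s$ ignores index $s+\mu_s$.

Because $\mu$ is not constant, there is an $s$ with $\mu_s=1$ and $\mu_{s+1}=0$. Factors $s$ and $s+1$ then both ignore index $s+1$. We first sum the product of the other two factors over this index. Each of them ignores one of the three remaining indices. If they ignore different ones, the summation consists of $z$ products of $z\times z$ matrices. If they ignore the same one, it takes $O(z^3)$ operations. The rest of the sum takes $O(z^3)$ operations as well.

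The term thus costs
$$O(q^{4(L-j)}z^{3.81})=O(M^4q^{-0.19\,r(\tau)/14})=O(M^4\,42^{-r(\tau)}),$$
because $q^{0.19/14}=2^{38/7}>42$. Summing over $\tau$ gives $O(M^4(1+14/42)^L)=O(M^4(4/3)^L)$. ∎

This completes the proof of Theorem 1.

## 5. COMPUTATION TIMES

The constants in Theorem 1 are far too large for implementation, and we have not tried to optimize its exponent. For random samples, such as the windows of an i.i.d. series, a much simpler method does better. It needs no smoothness assumption on the distribution.

**Theorem 2.** *There is a deterministic algorithm that stores only a balanced search tree of the sample, and computes any order statistic of the $r_i$ exactly. If the current observations are i.i.d. from any distribution on the integers in $[0,2^b)$, with $b\ge\log_2n$, it takes $O(b^2\sqrt n\log^2n)$ time with high probability.*

*Proof.* Let $x_1\le\dots\le x_n$ and fix $t$. We have $H(a,t)\ge h$ exactly when $a$ lies in one of the intervals
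$$J_k=[x_{k+h-1}-t,\ x_k+t],\qquad1\le k\le n-h+1.$$
Examine dyadic index ranges $[k_1,k_2]$ from the top down, cutting them off at $n-h+1$:

- If $x_{k_1+h-1}>x_{k_2}+2t$, all $J_k$ in the range are empty.
- If $x_{k_2+h-1}\le x_{k_1}+2t$, they share a point, and their union is $[x_{k_1+h-1}-t,\ x_{k_2}+t]$.
- Otherwise we split the range.

A range of length 1 is never split. Merging the resulting intervals and counting their points gives $\Gamma(t)$, in $O(\log n)$ time per range examined. It suffices to show that, with high probability, $O(b\sqrt n)$ ranges are split for every $t$ and every dyadic length $\ell$.

Represent the observations as quantile transforms of uniform variables, and condition on the $h$ smallest of those variables. The other $n-h$ observations, taken in random order, are then i.i.d. For $k\le n-h+1\le h$, let $\rho(k)$ be the number of them not exceeding $x_k+2t$. Put
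$$w_j=\rho(1+j\ell)-j\ell,$$
and call $j$ a *visit* if $|w_j|\le\ell$.

If the range starting at $1+j\ell$ is split and is not the last one, then $w_j\le\ell$ and $w_{j+1}\ge-\ell$. So either $j$ is a visit or $w$ crosses the level $-\ell$ upward. Since $w_{j+1}\ge w_j-\ell$, every downward crossing starts at a visit. With $V$ visits, at most $2V+2$ ranges are therefore split.

Replace the number $n-h$ of remaining observations by a Poisson number with that mean. The original probability of an event is at most $O(\sqrt n)$ times its new probability. The increments of $\rho$ are now independent Poisson variables.

After a visit at $j$, a visit at $j+i$ requires an increment within $2\ell$ of $i\ell$. A Poisson variable of any mean takes a value $v\ge1$ with probability at most $v^{-1/2}$. So this visit has conditional probability $O(\sqrt{\ell/i})$. Summing over $i\le n/\ell$, the expected number of later visits is at most $c_0\sqrt n$, for an absolute constant $c_0$.

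Applying Markov's inequality at successive visits gives
$$P\big(V>1+z\lceil2c_0\sqrt n\rceil\big)\le2^{-z}$$
for every positive integer $z$. Take $z$ to be a large multiple of $b$, and use a union bound over $t$ and $\ell$. ∎

**Remark:** Both theorems give every order statistic of the inner medians, not only $S_n$. They do not cover the averages of these order statistics that Croux and Rousseeuw (1992) also suggested. We leave open whether Theorem 1 holds without randomization, and whether it holds for arbitrary real numbers, with no dependence on $b$.
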